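# How wrong is the working model? Minimax estimation of the risk of a local instrumental variable curve

Claude

*Autonomous unpublished manuscript*

## Abstract

With a continuous instrument, the local instrumental variable curve gives the treatment effect among units who switch to treatment at a given latent threshold. Kennedy, Lorch and Small rank working models for this curve by a pseudo-risk that omits one term, the mean square of the curve. That term is needed to say how far a model is from the truth, or how much the effect varies. We determine how well it can be estimated. Suppose the curve is $\beta$-smooth, there are $d$ effect modifiers, and the threshold density is bounded below but otherwise arbitrary. The minimax rate is $n^{-1/2}$ for $\beta\ge(d+5)/4$, and $n^{-4\beta/(4\beta+d+5)}$ for $(d+1)/4\le\beta\le(d+5)/4$. Below $(d+1)/4$ there is a third regime, with rate $n^{-2\beta/(d+3)}$ up to logarithms. If moreover $\beta\le1$, the rate is $(n\log^5n)^{-2\beta/(d+3)}$ up to a power of $\log\log n$. The estimator attaining these rates is doubly robust and uses no smoothness of the threshold density.

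## 1 Introduction

Continuous instruments identify a whole curve of treatment effects. Under monotonicity, each unit has a latent threshold $T$ and takes treatment when the instrument exceeds it. The local instrumental variable (LIV) curve is the mean effect at each threshold (Heckman and Vytlacil, 2005). Kennedy, Lorch and Small (2019), henceforth KLS, developed doubly robust estimators of its projection onto a working model. Zeng et al. (2025) estimate the curve pointwise.

A projection is useful when the working model is close to the truth, so one would like to know how close it is. KLS compare models through their mean squared error minus a constant $\theta$, the weighted mean square of the true curve. The constant does not affect a ranking. Without it, however, one cannot tell whether the winning model captures most of the variation in the effect or very little. We ask how well $\theta$ can be estimated.

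Earlier work addresses related questions. Heckman, Schmierer and Urzua (2010) and Li, Mao and Song (2026) test whether the effect depends on the threshold. Levy et al. (2021) estimate the variance of a conditional effect in the absence of unmeasured confounding. Bickel and Ritov (1988) found the rates for integrated squared derivatives, which have one elbow. Breunig and Chen (2021) treat quadratic functionals in nonparametric IV regression, with a known weight. We know of no earlier rate for $\theta$.

Two features separate our problem from these. First, the square is averaged over the distribution of $T$, which is never observed. Second, the density of $T$ is the derivative of a regression function, so it is hard to learn even at resolutions where data are plentiful. Rough *observed* designs are known to slow functional estimation (Aronow and Lopatto, 2026; Dobriban et al., 2026), at resolutions where a cell contains about one observation. Here a new regime begins while each cell still contains polynomially many.

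We find the minimax exponent for every smoothness level and dimension, and the exact rate in two of the three regimes. Above the root-$n$ threshold, we show that $\theta$ can be estimated as precisely as if the true curve were inserted in the KLS loss.

Several of our tools are established. We use higher-order U-statistics (Robins et al., 2008) and multiresolution expansions of functionals (Kerkyacharian and Picard, 1996). We also use polynomial approximation and moment matching (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011; Wu and Yang, 2016; for inverse Gram matrices, Kong and Valiant, 2018). The constructions specific to this paper are a determinant multiplier that preserves cancellation between resolutions, and the treatment of monotonicity in both bounds.

## 2 Preliminaries

### 2.1 Data & Notation

We observe independent copies of $O=(X,Z,A,Y)$, with instrument $Z\in[0,1]$, binary treatment $A$ and outcome $Y$. The covariates $X=(V,W)$ include effect modifiers $V\in[0,1]^d$, where $d\ge0$. Write $\pi(z\mid x)$ for the instrument density, and set
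$$\lambda(x,z)=\mathbb E(A\mid X=x,Z=z),\qquad \mu(x,z)=\mathbb E(Y\mid X=x,Z=z).$$
Put $k=d+1$ and $\mathcal S=[0,1]^k$. For a function $g(t,v)$ on $\mathcal S$, let $g'=\partial g/\partial t$, and let $\|g\|_p$ denote its Lebesgue norms. The letters $c,C$ denote positive constants that may change from line to line. All bounds are for sufficiently large $n$.

### 2.2 Assumptions

Fix $\beta>0$, $0<c_0\le1/16$ and $C_0\ge1$.

**Assumption 1 (Latent threshold and validity).** $A=\mathbb 1(Z\ge T)$ for some $T\in[-\infty,\infty]$, $Y=Y^A$, and $Z$ is independent of $(T,Y^0,Y^1)$ given $X$.

**Assumption 2 (Boundedness).** $|Y^0|,|Y^1|\le1$, $c_0\le\pi\le C_0$, and $V$ has a density bounded by $C_0$.

**Assumption 3 (Instrumentation).** The law of $(T,V)$ restricted to $\mathcal S$, denoted $\nu$, is at least $c_0$ times Lebesgue measure.

**Assumption 4 (Smoothness).** The LIV curve $\gamma(t,v)=\mathbb E(Y^1-Y^0\mid T=t,V=v)$ has $\beta$-Hölder norm at most $C_0$ on $\mathcal S$.

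Call this model $\mathcal P$. The threshold density may be discontinuous or unbounded, and $T$ may also have atoms. Let $\mathcal P_0$ be the submodel in which $X=V$ and $(Z,V)$ is uniform.

### 2.3 Estimand & Identification

Let $w\ge0$ be a known Lipschitz weight, not identically zero, which vanishes for $t$ outside a compact subset of $(0,1)$. Writing $\nu(g)=\int g\,d\nu$, our estimand is
$$\theta=\nu(w\gamma^2).$$
The risk of a candidate curve $g$ is $\nu\{w(\gamma-g)^2\}=\theta+R(g)$, where $R(g)=\nu(wg^2)-2\nu(wg\gamma)$ is the KLS pseudo-risk.

Let $\hat\pi\ge c_0$ and $|\hat\lambda|,|\hat\mu|\le1$ be nuisance estimates from a separate sample, treated as fixed. For bounded $g$ that is Lipschitz in $t$ and zero at $t\in\{0,1\}$, define the KLS scores
$$U_A(g)=-\int_0^1g'(t,V)\hat\lambda(X,t)\,dt-g'(Z,V)\frac{A-\hat\lambda(X,Z)}{\hat\pi(Z\mid X)},$$
and $U_Y(g)$ likewise with $(Y,\hat\mu)$. Set
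$$\delta=\sup_{t,v}\ \mathbb E\Big[\Big|\frac{\pi(t\mid X)}{\hat\pi(t\mid X)}-1\Big|\big(|\lambda-\hat\lambda|+|\mu-\hat\mu|\big)(X,t)\ \Big|\ V=v\Big].$$
Then, for either score $U$,
$$\begin{gathered}|\mathbb EU_A(g)-\nu(g)|+|\mathbb EU_Y(g)-\nu(g\gamma)|\le C\delta\|g'\|_1,\\ \mathbb EU(g)^2\le C\|g'\|_2^2,\qquad |U(g)|\le C\|g'\|_\infty.\end{gathered}\tag{1}$$
To see this, note that $\lambda(X,t)=P(T\le t\mid X)$ and $\mu(X,t)=\mathbb E\{Y^0+(Y^1-Y^0)\mathbb 1(T\le t)\mid X\}$. Hence $\nu(g)=-\mathbb E\int g'\lambda\,dt$ and $\nu(g\gamma)=-\mathbb E\int g'\mu\,dt$. The bias of $U_A(g)$ is $-\mathbb E\int g'(\lambda-\hat\lambda)(\pi/\hat\pi-1)\,dt$, and similarly for $U_Y(g)$. The other two bounds follow from Assumption 2 and Cauchy–Schwarz.

## 3 Main Results

Throughout, $\alpha=2\beta/(d+3)$.

### 3.1 Minimax Theory

**Theorem 1.**
$$\inf_{\hat\theta}\sup_{P\in\mathcal P_0}\mathbb E|\hat\theta-\theta|\ \ge\ c\Big\{n^{-1/2}+n^{-4\beta/(4\beta+d+5)}+(n\log^5n)^{-\alpha}\Big\}.$$
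If the threshold density is further restricted to $[1/4,3/4]$, the bound holds with the last term replaced by $n^{-\alpha}e^{-C\sqrt{\log n}}$.

Proofs are in the Supplementary Materials. The first two terms arise even when the threshold density is known. The third dominates exactly when $\beta<(d+1)/4$. The last statement shows that its exponent does not depend on allowing unbounded densities.

For intuition, the average threshold density in a cell of side $h$ is measured with noise variance $1/(nh^{d+3})$. At the resolution that gives the second term, this variance diverges when $\beta<(d+1)/4$. One can then detect that an effect is present, but not how many compliers carry it.

### 3.2 Proposed Method

We use a pilot sample and a main sample, independent and each of size $n$. Splitting a single sample changes only constants.

**Local projections.** At level $j$, let $h=h_j=2^{-j}$ and $\sigma^2=\sigma_j^2=1/(nh^{d+3})$. For $a\in h\mathbb Z^k\cap\mathcal S$, define
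$$\phi_a(u)=\prod_{l=1}^k(1-|u_l-a_l|/h)_+ .$$
Keep only those $a$ with $w\phi_a\not\equiv0$. These functions sum to one on $\{w>0\}$. They vanish at $t\in\{0,1\}$ for all $j\ge j_0$, with $j_0$ fixed.

Let $\gamma_a$ minimize $\nu\{\phi_a(\gamma-\gamma_a)^2\}$ among polynomials of degree less than $\beta$, and put
$$\theta_j=\sum_a\nu\{w\phi_a(2\gamma\gamma_a-\gamma_a^2)\}.$$
Comparing $\gamma_a$ with a Taylor polynomial gives
$$0\le\theta-\theta_j=\sum_a\nu\{w\phi_a(\gamma-\gamma_a)^2\}\le Ch^{2\beta}.\tag{2}$$

**Increments.** Let $e=(a,a^*)$ range over overlapping pairs from levels $j$ and $j-1$. Let $S_e$ be the smallest box containing both supports, and let $b$ be the vector of monomials in $(u-a)/h$ of degree less than $\beta$. With $f_1=\phi_a$, $f_2=\phi_{a^*}$ and $f_3=w\phi_a\phi_{a^*}$, set
$$G_i=h^{-k}\nu(f_ibb^\top),\qquad s_i=h^{-k}\nu(f_ib\gamma),\qquad i=1,2,3.$$
Collect their distinct entries in a vector $x_e$ of fixed length. Assumption 3 gives $G_1,G_2\succeq2c_1I$ for a constant $c_1>0$. Multiplying the two partitions of unity gives
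$$\begin{gathered}\theta_j-\theta_{j-1}=h^k\sum_e\Delta(x_e),\qquad \Delta=\Phi_1-\Phi_2,\\ \Phi_i=2s_3^\top G_i^{-1}s_i-s_i^\top G_i^{-1}G_3G_i^{-1}s_i.\end{gathered}$$
Replacing $\nu(g)$ by $U_A(g)$ and $\nu(g\gamma)$ by $U_Y(g)$ in $x_e$ defines a score vector $\xi_e(O)$. A tilde will denote a pilot-sample mean of scores.

**Clearing denominators.** Given positive definite $H_1,H_2$ and a polynomial $q$ with $q(0)=1$, define
$$M_i=\det\{I-q(H_i^{-1}G_i)\},\qquad F_e=M_1^2M_2^2\,\Delta .$$
Since $\det G_i$ divides $M_i$, the function $F_e$ is a polynomial in $x_e$. It approximates $\Delta$ with small *relative* error. This matters because the two terms of $\Delta$ nearly cancel.

Let $\hat F_e$ be its U-statistic in the main sample. That is, replace each monomial $x_{l_1}\cdots x_{l_p}$ by the average of $\xi_{e,l_1}(O_{i_1})\cdots\xi_{e,l_p}(O_{i_p})$ over distinct indices. The estimator is
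$$\hat\theta=\hat\theta_{j_0}+\sum_{j=j_0+1}^Jh_j^k\sum_e\hat F_e,$$
truncated to $[-1,1+4\|w\|_\infty]$. Here $\hat\theta_{j_0}$ plugs main-sample means into $\theta_{j_0}$. Each matrix to be inverted is first replaced by its Frobenius projection $\Pi$ onto $\{G\succeq c_1I\}$.

**Tuning.** Define
$$\ell_n=\begin{cases}\log^5n/(\log\log n)^6,&\beta\le1,\\ \log^3n,&\beta>1.\end{cases}$$
If $\beta\ge k/4$, let $J$ be the largest $j$ with $2^j\le n^{2/(4\beta+d+5)}$. In this case $\sigma_J\le1$. If $\beta<k/4$, let $J$ be the largest $j$ with $\sigma_j^2\le\ell_n$. Call a level *fine* if $\beta<k/4$ and $\sigma_j^2>1/\log n$, and *coarse* otherwise.

At coarse levels, take $H_i=\Pi(\tilde G_i)$ and $q(y)=(1-y)^D$, with $D=\lceil12\alpha\rceil+1$.

At fine levels, put $\tau=K\sigma\sqrt{\log n}$ for a large constant $K$. With $\mathrm{Ch}_m$ the Chebyshev polynomial of degree $m$, take
$$q(y)=\Big\{\frac{1-\mathrm{Ch}_m(1-2y)}{2m^2y}\Big\}^4 .$$
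Its degree is $D=4(m-1)$, and the absolute values of its coefficients sum to at most $C^D$. At $y=\sin^2\vartheta$ it equals $\{\sin(m\vartheta)/(m\sin\vartheta)\}^8$. Therefore
$$0\le q(y)\le\min\{1,(m^2y)^{-4}\}\quad\text{on }[0,1].\tag{3}$$
For a small constant $\kappa>0$, choose $m$ and $H_i$ as follows.

- If $\beta>1$, take $m=\lfloor\kappa\log n\rfloor$ and $H_i=\Pi(\tilde G_i)+\tau I$.
- If $\beta\le1$, all matrices are scalars. Take $m=\lfloor\kappa\log n/\log\log n\rfloor$. For integers $1\le L\le\log^7n$, let $g_L$ equal one on $S_e$, decrease linearly to zero over a distance $Lh$ in each $t$-direction, and vanish for other values of $v$. Put $Q_L=h^{-k}\nu(g_L)$ and
$$H_i=\max\Big[c_1,\ \min\Big\{\tilde G_i+\tau,\ \min_L\big(\tilde Q_L+\tau/\sqrt L\big)\Big\}\Big].$$

The last choice uses monotonicity. A wide window has at least the mass of any cell inside it, and its mass is measured more precisely.

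### 3.3 Asymptotic Theory

**Theorem 2.** Uniformly over $P\in\mathcal P$ and nuisance estimates with $\delta\le C_0n^{-1/2}$,
$$\mathbb E|\hat\theta-\theta|\le C\begin{cases}n^{-1/2},&\beta\ge(d+5)/4,\\ n^{-4\beta/(4\beta+d+5)},&(d+1)/4\le\beta<(d+5)/4,\\ (n\ell_n)^{-2\beta/(d+3)},&\beta<(d+1)/4.\end{cases}$$

The condition on $\delta$ is a uniform version of the product-rate condition in KLS. It holds with $\delta=0$ if either $\pi$ or $(\lambda,\mu)$ is known. In particular, Theorems 1 and 2 determine the minimax exponent for a randomized instrument.

The bounds match up to constants in the first two regimes. In the third they do not quite match. They differ by a factor $(\log\log n)^{6\alpha}$ when $\beta\le1$, which covers the whole regime if $d\le3$. They differ by $(\log n)^{2\alpha}$ when $\beta>1$. In this regime $\alpha<1/2$.

**Theorem 3.** Fix $P\in\mathcal P$ and let $\beta>(d+5)/4$. Suppose $\delta=o(n^{-1/2})$ and the three nuisance estimates are consistent in $L_2(P)$. Then
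$$\hat\theta-\theta=\mathbb P_n\varphi+o_P(n^{-1/2}),\qquad \varphi=U_Y^0(2w\gamma)-U_A^0(w\gamma^2)-\theta,$$
where $\mathbb P_n$ is the main-sample average and $U^0$ uses the true nuisance functions.

The function $\varphi+\theta$ is minus the loss in Theorem 4 of KLS, evaluated at the true curve. Thus $\hat\theta$ is asymptotically normal, with the variance of an oracle who inserts $\gamma$ into that loss.

Inserting an estimate $\hat\gamma$ instead leaves a bias of size $\nu\{w(\hat\gamma-\gamma)^2\}$. At the usual derivative rate $n^{-2\beta/(2\beta+d+3)}$, this bias is negligible only when $\beta>(d+3)/2$. Our smoothness requirement is weaker in every dimension, and about half as large when $d$ is large.

### 3.4 Model Assessment

Consider a linear working model whose basis $B(t,v)$ is Lipschitz and linearly independent on $\{w>0\}$. The risk of its best member is
$$\theta-\nu(wB\gamma)^\top\,\nu(wBB^\top)^{-1}\,\nu(wB\gamma).$$
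By (1), the second term can be estimated at rate $n^{-1/2}$. So Theorem 2 also holds for this risk. When $\beta<(d+5)/4$, Theorem 1 holds for it too, by the triangle inequality. The same statements apply to the risk of a fixed Lipschitz candidate.

For $B=1$, the risk is $\nu(w)$ times the weighted variance of the LIV curve among compliers. Without effect modifiers, this measure of heterogeneity is root-$n$ estimable if and only if $\beta\ge5/4$. For a Lipschitz curve its minimax rate is $n^{-4/9}$.

## 4 Discussion

Comparing two fixed smooth candidates for the LIV curve is a root-$n$ problem. Measuring the error of either one is not, unless the true curve is smooth enough. For rough curves, ignorance of the threshold distribution changes the exponent itself.

The logarithmic gaps in the third regime remain open. Our tuning uses $\beta$ and $c_0$, so adaptation is a natural next question. The estimator is designed to establish rates, and we have not studied its finite-sample behavior.

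## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.* 14, 187–214.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives. *Sankhyā A* 50, 381–393.

Breunig, C. and Chen, X. (2021). Simple adaptive estimation of quadratic functionals in nonparametric IV models. arXiv:2101.12282.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 1012–1041.

Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Heckman, J. J., Schmierer, D. and Urzua, S. (2010). Testing the correlated random coefficient model. *J. Econometrics* 158, 177–203.

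Heckman, J. J. and Vytlacil, E. (2005). Structural equations, treatment effects, and econometric policy evaluation. *Econometrica* 73, 669–738.

Kennedy, E. H., Lorch, S. A. and Small, D. S. (2019). Robust causal inference with continuous instruments using the local instrumental variable curve. *J. R. Stat. Soc. B* 81, 121–143. arXiv:1607.02566.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* 24, 485–507.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS* 31.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

Levy, J., van der Laan, M., Hubbard, A. and Pirracchio, R. (2021). A fundamental measure of treatment effect heterogeneity. *J. Causal Inference* 9, 83–108.

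Li, Y., Mao, M. and Song, X. (2026). Testing for essential heterogeneity in the marginal treatment effects model. arXiv:2610.34198.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62, 3702–3720.

Zeng, Z., Levis, A. W., Lee, J., Kennedy, E. H. and Keele, L. (2025). Nonparametric estimation of local treatment effects with continuous instruments. arXiv:2504.03063.

# Supplementary Materials

## S1 Proof of Theorem 1

We use the method of two priors (Tsybakov, 2009, Section 2.7.4). Suppose that, with probability $1-o(1)$ under each prior, the distribution lies in $\mathcal P_0$ and $\theta$ lies in one of two sets at distance $s$, one set for each prior. If the two mixture laws of the sample are within total variation $1/2$, the minimax risk is at least $cs$.

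Let $X=V$ and $Z$ be uniform, with $Z$ independent of everything else. Given $V=v$, let $T=-\infty$ and $T=\infty$ each have probability $1/4$. Let $T$ have density $p(t,v)$ on $[0,1]$, of total mass $1/2$. Take potential outcomes in $\{-1,1\}$. Given $(T,V)$, let $Y^0$ have mean zero, and let $Y^1$ have mean $\gamma(T,V)$, or zero when $T$ is infinite. Then, for $y=\pm1$,
$$P(A=1,Y=y\mid z,v)=\frac{\lambda+y\mu}2,\qquad P(A=0,Y=y\mid z,v)=\frac{1-\lambda}2,\tag{4}$$
where $\lambda=\frac14+\int_0^zp\,dt$ and $\mu=\int_0^z\gamma p\,dt$.

In every construction below, $\lambda\in[1/5,4/5]$ and $|\mu|\le1/10$. So the chi-squared divergence between two such laws is at most $C(\|\lambda_1-\lambda_2\|_2^2+\|\mu_1-\mu_2\|_2^2)$.

Fix a smooth nonzero $\Psi$ supported in $(0,\frac12)\times(0,1)^d$, with $\int\Psi(t,v)\,dt=0$ for all $v$. Divide $\mathcal S$ into $h^{-k}$ cells of side $h$, and let $\Psi_i$ be the rescaled copy of $\Psi$ in cell $i$. The numbers $w_i=\int w\Psi_i^2$ satisfy $w_i\le Ch^k$ and $\sum_iw_i\ge c$ for small $h$.

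Let $\epsilon=ch^\beta$, with $c$ small enough that $\sum_ia_i\Psi_i$ satisfies Assumption 4 whenever $|a_i|\le4\epsilon$. Let $\varsigma_i$ be independent random signs.

**First term.** Take $p=1/2$, and compare $\gamma\equiv1/10$ with $\gamma\equiv1/10+cn^{-1/2}$.

**Second term.** Take $p=1/2$, and compare $\gamma=0$ with $\gamma=\epsilon\sum_i\varsigma_i\Psi_i$. The separation is at least $c\epsilon^2$.

The likelihood ratio of one observation is $1+\sum_i\varsigma_ig_i$. The $g_i$ have mean zero, disjoint supports, and $\mathbb Eg_i^2\le C\epsilon^2h^{k+2}$. Thus the second moment of the mixture likelihood ratio is at most
$$\prod_i\cosh(n\mathbb Eg_i^2)\le\exp(Cn^2h^{4\beta+d+5}).$$
Take $h$ to be a small multiple of $n^{-2/(4\beta+d+5)}$.

**Third term.** Put $D=\lceil4\log n\rceil$. Group the cells into blocks of $D^2$ consecutive cells in the $t$-direction. Choose $h^{-1}$ to be a multiple of $D^2$, with $h^{d+3}$ comparable to a small constant times $1/(nD^5)$.

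Draw independent $I_i\in\{-D,\dots,D\}$ with
$$P(I_i=j)=\frac{\omega_j}{\mathcal N(1+j^2)^2},\qquad \omega_j=\binom{2D}{D+j}\Big/\binom{2D}{D}\le e^{-j^2/(2D)}.$$
The normalizer satisfies $1\le\mathcal N\le2$.

Set $u_i=(1+I_i^2)/16$, and let $\bar u$ be the average of the $u_i$ in a block. Let $p=u_i$ on the left half (in $t$) of cell $i$, and $p=1-\bar u$ on the right halves of all cells in the block. Every block then has average density $1/2$.

Under prior $\iota\in\{0,1\}$, set
$$y_i=\epsilon\varsigma_iu_i\mathbb 1(I_i\equiv\iota\bmod2),\qquad \gamma=\sum_i(y_i/u_i)\Psi_i .$$
For every draw, $\lambda=1/4+z/2+o(1)$ and $\mu=o(1)$ uniformly. So (4) always defines a law for the observed data, even if $p$ takes negative values.

*Membership in the model.* Using $e^x\le1+xe^x$ and $\sum_j(1+j^2)^{-1}<3.2$, we get
$$\mathbb E\exp\{(1+I_i^2)/(2D)\}\le1+2/D.$$
Chernoff's bound gives $P(\bar u>1/2)\le e^{-2D}$. There are at most $n$ cells, so $p\ge1/16$ everywhere with probability $1-o(1)$.

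*Separation.* We have $\theta=\epsilon^2\sum_iw_iu_i\mathbb 1(I_i\equiv\iota)$, whose prior variance is at most $C\epsilon^4D^4h^k=o(\epsilon^4)$. Expanding $1/\{x\prod_{l=1}^D(x^2+l^2)\}$ in partial fractions and setting $x=1$ gives
$$\sum_j\frac{(-1)^j\omega_j}{1+j^2}=\prod_{l=1}^D\frac{l^2}{l^2+1}\ge c .$$
Hence the prior means of $\theta$ differ by at least $c\epsilon^2\asymp(n\log^5n)^{-\alpha}$.

*Matching moments.* The two priors give the same value to $\mathbb E(u_i^ly_i^{l^*})$ whenever $l+l^*\le D$. This is immediate if $l^*$ is zero or odd. For even $l^*\ge2$, the difference is proportional to
$$\sum_j(-1)^j\binom{2D}{D+j}(1+j^2)^{l+l^*-2}.$$
This vanishes, being a finite difference of order $2D$ of a polynomial of smaller degree.

*Indistinguishability.* Change the prior one cell at a time, conditioning on the other cells. The density of one observation is affine in $(u_i,y_i)$. Write it as $f_0(1+g)$, where $f_0$ corresponds to $(0,0)$ and $g$ is linear in $(u_i,y_i)$.

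The changes in $\lambda$ and $\mu$ are at most $CD^2h$, and are confined to one block, of volume $D^2h^k$. Therefore, in $L_2(f_0)$,
$$\|g\|^2\le B:=CD^6h^{d+3}.$$
Our choice of $h$ ensures $nB\le D/e^2$.

Let $\Xi$ be the difference of the two laws of $(u_i,y_i)$. By Cauchy–Schwarz and moment matching, the total variation distance between the two conditional mixtures satisfies
$$4\,\mathrm{TV}^2\le\iint(1+\langle g,g^*\rangle)^n\,d\Xi\,d\Xi\le4\sum_{l>D}\frac{(nB)^l}{l!}\le4e^{-D}.\tag{5}$$
Each cell thus costs at most $n^{-2}$, and the sum over cells tends to zero.

**Densities in $[1/4,3/4]$.** The first two constructions are unchanged. In the third, use blocks of one cell and take
$$\begin{gathered}D=\lceil\sqrt{\log n}\rceil,\qquad I_i\sim\mathrm{Binomial}(D,1/2),\\ u_i=(1+I_i/D)/4,\qquad y_i=\epsilon\varsigma_i\mathbb 1(I_i\equiv\iota\bmod 2).\end{gathered}$$
Then $p\in[1/4,3/4]$, and moments of total degree at most $D$ again match.

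Now $B=Ch^{d+3}$. Choose $h^{d+3}\asymp e^{-4D}/n$ so that $nB\le e^{-4D}$. The series in (5) is then at most $e^{-4D^2}\le n^{-4}$.

Here $\theta=\epsilon^2\sum_iw_i\mathbb 1(I_i\equiv\iota)/u_i$. The identity
$$\sum_{j=0}^D(-1)^j\binom Dj\frac{D}{D+j}=\binom{2D}{D}^{-1}$$
shows that the prior means differ by at least $c\epsilon^28^{-D}$. The prior standard deviations are $O(\epsilon^2h^{k/2})$, which is of smaller order. This gives the stated bound. ∎

## S2 Two Lemmas

The first lemma bounds the variance of a polynomial U-statistic by the norm of Bargmann (1961). Let $\zeta$ have independent standard complex Gaussian coordinates, so that $\mathbb E|\zeta_l|^2=1$.

**Lemma 1.** Let $\xi_1,\dots,\xi_n$ be independent and identically distributed, with mean $x$ and covariance at most $(n\sigma^2/2)I$. If $F$ is a polynomial of degree at most $n/2$, its U-statistic satisfies
$$\mathbb E\hat F=F(x),\qquad \operatorname{var}\hat F\le\mathbb E|F(x+\sigma\zeta)-F(x)|^2 .$$

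*Proof.* Write $(n)_l=n(n-1)\cdots(n-l+1)$. Expanding around $x$ gives
$$\hat F=F(x)+\sum_{l\ge1}\frac1{l!\,(n)_l}\sum_{i_1,\dots,i_l\text{ distinct}}\nabla^lF(x)[\xi_{i_1}-x,\dots,\xi_{i_l}-x].$$
The terms are centered and uncorrelated. Since $(n)_l\ge(n/2)^l$, the $l$th has variance at most $\sigma^{2l}\|\nabla^lF(x)\|_{\rm HS}^2/l!$.

In multi-index notation, these bounds sum to $\sum_{\mathbf l\ne0}\sigma^{2|\mathbf l|}\{\partial^{\mathbf l}F(x)\}^2/\mathbf l!$. The monomials $\zeta^{\mathbf l}$ are orthogonal with squared norms $\mathbf l!$, so this sum equals the stated bound. ∎

Put $\eta_e^2=h^{2\beta-k}\nu(S_e)$. Assumptions 2 and 3, and the bounded overlap of the boxes, give
$$ch^{2\beta}\le\eta_e^2\le Ch^{2\beta-1},\qquad h^k\sum_e\eta_e^2\le Ch^{2\beta}.\tag{6}$$

**Lemma 2.** Let $q$ have degree $D\ge1$, with $q(0)=1$ and absolute coefficient sum at most $C^D$. Let $\rho\ge c_1$ be the smallest eigenvalue of $H_1$ and $H_2$. Suppose $G_i\preceq\Lambda H_i$ for $i=1,2$, with $\Lambda\ge1$. Then, for every complex vector $z$,
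$$|F_e(x_e+z)-F_e(x_e)|\le(\eta_e|z|+|z|^2)\,\Gamma,\qquad \Gamma=\{C\Lambda(1+|z|/\rho)\}^{CD}.$$
Moreover, $|\Delta(x_e)|\le C\eta_e^2$. If $\beta\le1$, then also $|\Delta(x_e)|\le Ch^{2\beta}\min(G_1,G_2)$.

*Proof.* Direct expansion shows that $\Delta$ is unchanged when all three $s_i$ are replaced by $r_i=s_i-G_i\psi$, for any vector $\psi$. The same holds for $F_e$.

Choose $\psi$ so that $b^\top\psi$ is the Taylor polynomial of $\gamma$ at $a$. Then $|\psi|\le C$, and $|\gamma-b^\top\psi|\le Ch^\beta$ on $S_e$. At $x_e$, Cauchy–Schwarz gives
$$|y^\top r_i|\le C\eta_e(y^\top G_iy)^{1/2}\quad\text{for all real }y.$$
Also $G_3\preceq CG_1$ and $G_3\preceq CG_2$. If $\beta\le1$, we have in addition $|r_i|\le Ch^\beta G_i$. These facts give both bounds on $\Delta(x_e)$. Moving to $x_e+z$ changes each $G_i$ and $r_i$ by at most $C|z|$.

For fixed $i\in\{1,2\}$, write $\bar G=H_i^{-1/2}GH_i^{-1/2}$ and $\bar r=H_i^{-1/2}r$. The formula for $\Phi_i$ is unchanged by this normalization. With $\tilde q(y)=\{1-q(y)\}/y$,
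$$M_i\bar G_i^{-1}=\det\{\tilde q(\bar G_i)\}\operatorname{adj}(\bar G_i).$$
At $x_e+z$ we have $\|\bar G_i\|\le\Lambda+C|z|/\rho$. So both $M_i$ and the matrix just displayed are bounded by $\Gamma$. Allowing the constants in $\Gamma$ to grow, we obtain
$$|F_e(x_e+z)|\le\Gamma\sum_{i=1}^2\big(|\bar r_3|\,|\bar r_i|+\|\bar G_3\|\,|\bar r_i|^2\big).$$

If $\beta>1$, then $|\bar r_i|,|\bar r_3|\le C(\sqrt\Lambda\,\eta_e+|z|)$ and $\|\bar G_3\|\le C(\Lambda+|z|/\rho)$.

If $\beta\le1$, then $G_3\le C\Lambda\rho$ at $x_e$. Hence, at $x_e+z$,
$$\frac{|r_i|}{H_i},\ \frac{|r_3|}{\rho}\le C\Lambda\Big(h^\beta+\frac{|z|}\rho\Big),\qquad \frac{|G_3|}{\rho}\le C\Lambda\Big(1+\frac{|z|}\rho\Big).$$

In both cases it follows that
$$|F_e(x_e+z)|\le\Gamma\,(\chi^2+|z|^2)/\rho_0,$$
where $(\chi,\rho_0)=(\eta_e,1)$ if $\beta>1$, and $(\chi,\rho_0)=(\rho h^\beta,\rho)$ if $\beta\le1$. By (6), $\chi\le C\rho$ and $\chi/\rho_0\le C\eta_e$. Also $\rho_0\ge c$.

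For $|z|\ge\chi$, the triangle inequality proves the claim. For $|z|<\chi$, apply the Schwarz lemma on the disc of radius $\chi$ in the complex line through $z$. It bounds the difference by $\Gamma\chi|z|/\rho_0$. ∎

## S3 Proof of Theorem 2

The estimator $\hat\theta_{j_0}$ is a Lipschitz function of finitely many bounded sample means. Its expected error is $O(n^{-1/2})$ by (1). We next bound the error of each increment.

**Step 1: Moments of the scores.** The test functions at level $j$ have derivatives bounded by $C/h$. Their supports have volume at most $Ch^k$ and bounded overlap. By (1), the vector that stacks all the $\xi_e$ has covariance at most
$$Ch^{-k-2}I=Cn\sigma^2I.$$
Also
$$|\xi_e|\le Cn\sigma^2h,\qquad |\mathbb E\xi_e-x_e|\le C\delta/h\le C\sigma h^{k/2}.\tag{7}$$
Let $\varepsilon_e=|\tilde x_e-x_e|$. Since $\sigma h\le C$, Bernstein's inequality gives $\mathbb E\varepsilon_e^l\le C_l\sigma^l$ for each fixed $l$.

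When $\beta\le1$, the scores for $Q_L$ at a fine level have variance at most $Cn\sigma^2/L$. Their size is at most $Cn\sigma^2h/L$, and their bias at most $C\sigma h^{k/2}$.

At fine levels, $h$ is polynomially small and $\sigma,L$ are at most polylogarithmic. So for large $K$, Bernstein's inequality and a union bound give an event $\mathcal E$, of probability at least $1-1/n$, on which
$$\varepsilon_e\le\tau,\qquad |\tilde Q_L-Q_L|\le\tau/\sqrt L$$
for all fine levels and all relevant $e$ and $L$. On $\mathcal E$, we have $G_i\preceq H_i$ at fine levels. By truncation, the complement of $\mathcal E$ contributes $O(1/n)$ to the risk. We work on $\mathcal E$ from now on.

**Step 2: Sampling error and nuisance bias.** Condition on the pilot sample, and apply Lemma 1 to $h^k\sum_eF_e$, giving each pair its own coordinates. The variables $F_e(\mathbb E\xi_e+C\sigma\zeta_e)$ are independent, with means $F_e(\mathbb E\xi_e)$. Lemma 2 therefore bounds the conditional variance by
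$$Ch^{2k}\sum_e\Gamma_e^2(\eta_e\sigma+\sigma^2)^2,$$
where
$$\Gamma_e^2=\mathbb E_\zeta\Big[(1+|\zeta_e|)^4\big\{C\Lambda\big(1+\sigma(1+|\zeta_e|)/\rho\big)\big\}^{CD}\Big].$$
By Lemma 2 and (7),
$$|F_e(\mathbb E\xi_e)-F_e(x_e)|\le C\Gamma_eh^{k/2}(\eta_e\sigma+\sigma^2).$$
Let $\bar\Gamma_j^2=\max_e\mathbb E(\Gamma_e^2\mathbb 1_{\mathcal E})$. Summing with (6) gives
$$\begin{aligned}\mathbb E\Big|h^k\sum_e\{\hat F_e-F_e(x_e)\}\Big|\mathbb 1_{\mathcal E}&\le C\bar\Gamma_jh^{k/2}(h^\beta\sigma+\sigma^2)\\&=C\bar\Gamma_j\Big(\frac{h^{\beta-1}}{\sqrt n}+\frac{h^{-(d+5)/2}}n\Big).\end{aligned}\tag{8}$$

At coarse levels, $D$ is fixed and $\sigma\le1$. Projection contracts the Frobenius norm, so we may take $\Lambda=1+C\varepsilon_e$. Hence $\bar\Gamma_j\le C$.

At fine levels, $\Lambda=1$. We claim that $\bar\Gamma_j\le Cn^{C\kappa}$, with the constant in the exponent independent of $\kappa\le1$.

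- If $\beta>1$, then $\sigma/\rho\le(\log n)^{-1/2}$ and $D\le4\kappa\log n$. The claim follows from $\mathbb E\exp(C\kappa\sqrt{\log n}\,|\zeta_e|)\le Cn^{C\kappa}$.
- If $\beta\le1$, then $\sigma/\rho\le C\log^3n$ and $\mathbb E(1+|\zeta_e|)^{CD}\le(CD)^{CD}$. So $\bar\Gamma_j\le(\log n)^{CD}\le n^{C\kappa}$.

**Step 3: Approximation at coarse levels.** Define
$$\mathcal A_j=h^k\sum_e|\Delta(x_e)|\,|M_1^2M_2^2-1|.$$
We have $\|I-\bar G_i\|\le C\varepsilon_e$, so $\mathbb E|M_1^2M_2^2-1|\le C\sigma^D$. Lemma 2 and (6) give
$$\mathbb E\mathcal A_j\le Ch^{2\beta}\sigma^D=Cn^{-\alpha}\sigma^{D-2\alpha}.$$
These bounds increase geometrically in $j$. If $\beta\ge k/4$, their sum is at most $Ch_J^{2\beta}$. Otherwise, since $D\ge12\alpha$, their sum is at most $C(n\log^5n)^{-\alpha}\le Ch_J^{2\beta}$.

**Step 4: Approximation at fine levels.** The eigenvalues of $\bar G_i$ lie in $[0,1]$. By (3),
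$$0\le1-M_1^2M_2^2\le2\sum_{i=1}^2\operatorname{tr}q(\bar G_i).$$
We show that
$$\mathcal A_j\le Ch^{2\beta}\sigma^2/\ell_n.\tag{9}$$

Suppose first that $\beta>1$. Then $H_i\preceq G_i+C\tau I\preceq C\tau G_i$, so the eigenvalues of $\bar G_i$ are at least $c/\tau$. By (3),
$$\mathcal A_j\le Ch^{2\beta}(\tau/m^2)^4\le Ch^{2\beta}(\sigma^2/\ell_n)^2.$$
This gives (9).

Now suppose that $\beta\le1$. By the last statement of Lemma 2, it suffices to prove, for $i=1,2$, that
$$h^k\sum_eG_i\,q(G_i/H_i)\le C\tau^2/m^6,\tag{10}$$
because $\tau^2/m^6\asymp\sigma^2/\ell_n$.

Pairs with $H_i\le3G_i$ contribute at most $Cm^{-8}$, by (3) and $h^k\sum_eG_i\le C$. All other pairs have $H_i<3\tau$, since $H_i\le G_i+2\tau$.

For $y\in[c_1,3\tau]$, take $L=\lceil16\tau^2/y^2\rceil\le\log^7n$. Since $H_i\le Q_L+2\tau/\sqrt L$, the inequality $H_i>y$ forces $Q_L>y/2$. The windows overlap at most $CL$ times, so $h^k\sum_eQ_L\le CL$. Consequently
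$$h^k\,\#\{e:H_i>y\}\le CL/y\le C\tau^2/y^3 .$$
If $y<H_i\le2y$, then (3) and $G_i\ge2c_1$ give
$$G_i\,q(G_i/H_i)\le C\min\{y/m^2,\ (y/m^2)^4\}.$$
Summing over $y=c_12^l$ gives at most
$$C\tau^2\sum_y\min(y^{-2}m^{-2},\ y\,m^{-8})\le C\tau^2/m^6.$$
This proves (10), and hence (9).

At fine levels $\alpha<1$, so the bounds in (9) increase geometrically in $j$. Their sum is at most $Ch_J^{2\beta}$.

**Step 5: Summation.** By (2) and Steps 3 and 4, all approximation errors together are $O(h_J^{2\beta})$. It remains to sum (8).

Let $\beta\ge k/4$, so that $n^{-1}\asymp h_J^{(4\beta+d+5)/2}$. The second terms in (8) sum to $O(h_J^{2\beta})$. If $\beta>1$, the first terms sum to $O(n^{-1/2})$. If $\beta\le1$, they sum to at most $CJh_J^{2\beta+k/4}=o(h_J^{2\beta})$. The risk is therefore
$$O\big(n^{-1/2}+n^{-4\beta/(4\beta+d+5)}\big).$$

Let $\beta<k/4$. Both $h^{k/2}\sigma$ and $h^{k/2}\sigma^2$ increase geometrically in $j$, so (8) sums to at most $Cn^{C\kappa}h_J^{k/2}\ell_n$. Since $k/2>2\beta$, this is $o(h_J^{2\beta})$ for small $\kappa$. Finally, $h_J^{2\beta}\asymp(n\ell_n)^{-\alpha}$, which dominates $n^{-1/2}$. ∎

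## S4 Proof of Theorem 3

All levels are coarse, and $h_J^{2\beta}=o(n^{-1/2})$. The truncation is inactive with probability tending to one, so we ignore it.

Fix $j$, and let $\hat\theta_j$ be the estimator stopped at level $j$. By (2), (8) and Step 3,
$$\mathbb E\big|(\hat\theta-\theta)-(\hat\theta_j-\theta_j)\big|\le Ch_j^{\beta-1}n^{-1/2}+o(n^{-1/2}).\tag{11}$$

The estimator $\hat\theta_j$ involves finitely many moments, and $H_i-G_i=O_P(n^{-1/2})$. Since $D\ge2$,
$$F_e(x_e)=\Delta(x_e)+O_P(n^{-1}),\qquad \nabla F_e(x_e)=\nabla\Delta(x_e)+o_P(1).$$
The terms of order two and higher in the expansion of Lemma 1 are $O_P(n^{-1})$. The increments telescope as functionals of the pair of measures $(\nu,\gamma\nu)$, so their derivatives do too. Thus $\hat\theta_j$ is linearized by the derivative of $\theta_j$.

Let $\omega_a$ be the projection of $w(\gamma-\gamma_a)$ onto polynomials of degree less than $\beta$, in $L_2(\phi_a\nu)$. Differentiating $\theta_j$ and the normal equations for $\gamma_a$ gives
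$$\hat\theta_j-\theta_j=(\mathbb P_n-P)\{U_Y^0(g_j^Y)-U_A^0(g_j^A)\}+o_P(n^{-1/2}),$$
where
$$g_j^Y=2\sum_a\phi_a(w\gamma_a+\omega_a),\qquad g_j^A=\sum_a\phi_a\gamma_a(w\gamma_a+2\omega_a).$$
In replacing $U$ by $U^0$, we used that their difference has mean $O(\delta)$ and second moment $o(1)$.

Put $\eta_a^2=h^{2\beta-k}\nu(\operatorname{supp}\phi_a)$, which is bounded because $\beta>1$. The local Gram matrices are bounded below. So, on the support of $\phi_a$, the functions $\gamma_a-\gamma$ and $\omega_a$ are bounded by $C\eta_a$, and their $t$-derivatives by $C\eta_a/h$. As in (6), $h^k\sum_a\eta_a^2\le Ch^{2\beta}$. It follows that
$$\|(g_j^Y-2w\gamma)'\|_2+\|(g_j^A-w\gamma^2)'\|_2\le Ch_j^{\beta-1}.$$
By (1), the centered score in the linearization is within $Ch_j^{\beta-1}$ of $\varphi$ in $L_2(P)$. Combine this with (11), let $n\to\infty$, and then let $j\to\infty$. ∎
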